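\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{A short proof of the local convergence theorem for inverse iteration with eigenvector nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the eigenvalue problem $A(v)v=\lambda v$, where the matrix $A(v)$ is unchanged when $v$ is rescaled, and let $J(v)$ be the Jacobian of $A(v)v$. Jarlebring, Kvaal and Michiels introduced an inverse iteration based on $J$. They determined its first-order behavior at a normalized eigenvector $v_*$, for every real shift that is not an eigenvalue of $J(v_*)$. We obtain their theorem by solving one exact error identity and normalizing the result. The Jacobian is never differentiated, and it only needs to be locally Lipschitz continuous. When the eigenvalue is simple for $J(v_*)$, we also recover their convergence factor, and the same identity gives a local error bound that stays valid when the shift reaches the eigenvalue.
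\end{abstract}

\section{Introduction}\label{sect:intro}
Let $A:\RR^n\backslash\{0\}\rightarrow\RR^{n\times n}$ be scaling invariant, i.e.,
\begin{equation}\label{eq:inv}
 A(\alpha v)=A(v)\quad\textrm{for all }\alpha\in\RR\backslash\{0\}.
\end{equation}
An eigenpair consists of a real number $\lambda_*$ and a nonzero vector $v_*$ with
\begin{equation}\label{eq:nepv}
 A(v_*)v_*=\lambda_*v_*.
\end{equation}
Put $f(v):=A(v)v$. We assume throughout that $f$ is differentiable on $\RR^n\backslash\{0\}$ and that its Jacobian $J:=f'$ is locally Lipschitz continuous there.

To compute eigenpairs, Jarlebring, Kvaal and Michiels \cite{JKM} proposed the iteration
\begin{equation}\label{eq:it}
 v_{k+1}=\varphi(v_k),\qquad
 \varphi(v):=\frac{(J(v)-\sigma I)^{-1}v}{\|(J(v)-\sigma I)^{-1}v\|},
\end{equation}
where $\sigma\in\RR$ is a shift. It is now known as the $J$-method. Their main theorem \cite[Theorem~3.1]{JKM} says that if $\|v_*\|=1$ and $J(v_*)-\sigma I$ is non-singular, then
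\begin{equation}\label{eq:main}
 v_{k+1}-sv_*=|\lambda_*-\sigma|(I-v_*v_*^T)(J(v_*)-\sigma I)^{-1}(v_k-v_*)+O(\|v_k-v_*\|^2),
\end{equation}
with $s=\sign(\lambda_*-\sigma)$. They take $A$ symmetric and three times continuously differentiable, which is a special case of our setting.

The proof in \cite{JKM} differentiates $\varphi$. This produces a term containing the derivative of $J$, which is then shown to vanish. Altmann, Henning and Peterseim \cite[Section~3.1]{AHP} take the same route in Hilbert spaces. Henning and Huynh \cite{HH} have extended the convergence theory to phase-invariant problems, and a survey of the field is given in \cite{HJ}. We keep to the finite-dimensional setting of \cite{JKM}. The interpretation of \eqref{eq:it} as a discretized ODE, which is a separate result of \cite{JKM}, is not treated here.

In this paper we prove \eqref{eq:main} without introducing the derivative of $J$. The reason this is possible is that \emph{the exact eigenpair $(\lambda_*,v_*)$ is an eigenpair of every nearby matrix $J(v)$, up to a residual of second order} (Section~\ref{sect:prel}). The linear system in \eqref{eq:it} can therefore be solved to second order by inspection, and only the normalization remains (Section~\ref{sect:first}). Section~\ref{sect:uniform} shows that the same observation covers shifts tending to a simple eigenvalue, and Section~\ref{sect:compare} compares the proofs.

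The ingredients are known. Euler's identity $J(v)v=A(v)v$ appears in \cite[Lemma~2.1]{JKM}. It implies that the linearization of $f$ at $v$ is the linear map $J(v)$. This fact is used in \cite[Section~4.2]{JKM} to derive a time-stepping scheme, and by Jarlebring and Upadhyaya \cite{JU} to derive a Newton-like method. Expanding around the current iterate and evaluating at the solution is the textbook way to analyze Newton's method \cite{OR}, whose relation to inverse iteration is classical \cite{PW}. Our contribution is to combine these ideas into a direct proof of \eqref{eq:main}, which we have not seen elsewhere.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\lambda(B)$ for the set of complex eigenvalues of a matrix $B$, and $\rho(B)$ for its spectral radius. A simple eigenvalue is one of algebraic multiplicity one.

\section{Preliminaries and error identity}\label{sect:prel}
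Fix an eigenpair $(\lambda_*,v_*)$ with $\|v_*\|=1$, and let $L$ be a Lipschitz constant of $J$ on the ball $\|v-v_*\|\le 1/2$. We abbreviate
\[
 e:=v-v_*,\qquad \delta:=\lambda_*-\sigma,\qquad s:=\sign(\delta),\qquad M(v):=J(v)-\sigma I.
\]
By \eqref{eq:inv} we have $f(\alpha v)=\alpha f(v)$. The derivative with respect to $\alpha$ at $\alpha=1$ is Euler's identity
\begin{equation}\label{eq:euler}
 J(v)v=f(v).
\end{equation}

\begin{lemma}[Error identity]\label{lem:id}
Let $\|e\|\le 1/2$ and $r:=\lambda_*v_*-J(v)v_*$. Then $\|r\|\le\frac L2\|e\|^2$, and for every $\sigma\in\RR$,
\begin{equation}\label{eq:id}
 \delta v=M(v)v_*+\delta e+r.
\end{equation}
\end{lemma}
\begin{proof}
The definitions give $M(v)v_*+r=\delta v_*$, which is \eqref{eq:id}. By \eqref{eq:nepv} and \eqref{eq:euler}, the vector $r$ is a Taylor remainder,
\[
 r=f(v_*)-f(v)-J(v)(v_*-v)=\int_0^1\big(J(v)-J(v-te)\big)e\,dt,
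\]
and the integrand has norm at most $Lt\|e\|^2$.
\end{proof}

\section{Local convergence properties}
\subsection{First-order expansion and convergence factor}\label{sect:first}
The following theorem contains \cite[Theorem~3.1]{JKM}. It makes no assumption on the multiplicity of $\lambda_*$ or on the size of $|\lambda_*-\sigma|$.

\begin{theorem}[Local convergence]\label{thm:main}
Let $(\lambda_*,v_*)$ be an eigenpair with $\|v_*\|=1$, and let $\sigma\in\RR\backslash\lambda(J(v_*))$. Then $\sigma\neq\lambda_*$, the map $\varphi$ is defined near $v_*$ and differentiable at $v_*$, and
\begin{equation}\label{eq:der}
 \varphi(v_*)=sv_*,\qquad
 \varphi'(v_*)=|\lambda_*-\sigma|(I-v_*v_*^T)(J(v_*)-\sigma I)^{-1}.
\end{equation}
Moreover, every step of \eqref{eq:it} with $J(v_k)-\sigma I$ non-singular satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
By \eqref{eq:euler}, $M(v_*)v_*=\delta v_*$, so $\delta\neq0$. Since $M(v)=M(v_*)+O(\|e\|)$, the matrix $M(v)$ is non-singular for small $e$, and $M(v)^{-1}=M(v_*)^{-1}+O(\|e\|)$. Multiplying \eqref{eq:id} by $M(v)^{-1}$ gives
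\[
 \delta M(v)^{-1}v=v_*+w,\qquad
 w:=M(v)^{-1}(\delta e+r)=\delta M(v_*)^{-1}e+O(\|e\|^2).
\]
We normalize both sides of the first equation and obtain
\[
 s\varphi(v)=\frac{v_*+w}{\sqrt{1+2v_*^Tw+\|w\|^2}}=v_*+(I-v_*v_*^T)w+O(\|w\|^2).
\]
Inserting $w$ and multiplying by $s$ yields
\[
 \varphi(v)=sv_*+|\delta|(I-v_*v_*^T)M(v_*)^{-1}e+O(\|e\|^2),
\]
which gives both \eqref{eq:der} and \eqref{eq:main}.
\end{proof}

The remainder bound in \eqref{eq:main} also holds for iterates outside a fixed neighborhood of $v_*$, with a larger constant, simply because $\|v_{k+1}\|=1$.

This completes the proof of the main theorem. To deduce the convergence factor \cite[Corollary~3.2]{JKM}, we use the same standard result as \cite{JKM}, namely Ostrowski's theorem with the linear convergence theorem \cite[Theorems~10.1.3 and~10.1.4]{OR}.
\begin{quote}
Let $G$ map a neighborhood of $x_*\in\RR^n$ into $\RR^n$. Suppose that $G(x_*)=x_*$, that $G$ is differentiable at $x_*$, and that $0<\rho(G'(x_*))<1$. Then $x_{k+1}=G(x_k)$ converges to $x_*$ for all $x_0$ near $x_*$, and the iteration has $R$-order and $Q$-order one. Its $R$-factor, i.e., the supremum of $\limsup_k\|x_k-x_*\|^{1/k}$ over the generated sequences converging to $x_*$, equals $\rho(G'(x_*))$.
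\end{quote}
We apply it to $\hat\varphi:=s\varphi$. Since $f$ is odd, $J$ is even and $\varphi$ is odd. Hence the iterates of $\hat\varphi$ are $\hat v_k=s^kv_k$.

\begin{corollary}[Convergence factor]\label{cor:factor}
In the situation of Theorem~\ref{thm:main}, suppose that $n\ge2$, that $\lambda_*$ is a simple eigenvalue of $J(v_*)$, and that
\[
 \gamma:=\max_{\mu\in\lambda(J(v_*))\backslash\{\lambda_*\}}\frac{|\lambda_*-\sigma|}{|\mu-\sigma|}<1.
\]
Then $\hat v_{k+1}=\hat\varphi(\hat v_k)$ converges locally to $v_*$, with $R$-order and $Q$-order one and with $R$-factor $\gamma$. If a generated sequence has $\limsup_k\|\hat v_k-v_*\|^{1/k}=\gamma$ and the quotients $\|\hat v_{k+1}-v_*\|/\|\hat v_k-v_*\|$ converge, then their limit, the $Q$-factor, is also $\gamma$.
\end{corollary}
\begin{proof}
By \eqref{eq:euler}, in an orthonormal basis with first vector $v_*$ we have
\begin{equation}\label{eq:block}
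 J(v_*)=\begin{pmatrix}\lambda_*&b^T\\0&C\end{pmatrix},\qquad
 I-v_*v_*^T=\begin{pmatrix}0&0\\0&I\end{pmatrix},
\end{equation}
and $\lambda(C)=\lambda(J(v_*))\backslash\{\lambda_*\}$ because $\lambda_*$ is simple. By \eqref{eq:der}, $v_*$ is a fixed point of $\hat\varphi$, and $\hat\varphi'(v_*)$ is block diagonal with blocks $0$ and $\delta(C-\sigma I)^{-1}$. Its spectral radius is therefore $\gamma\in(0,1)$, and the quoted result applies. The last claim holds because, for any positive sequence, the $k$th roots converge to the limit of the successive quotients whenever that limit exists.
\end{proof}

\subsection{Shifts close to the eigenvalue}\label{sect:uniform}
Theorem~\ref{thm:main} concerns a fixed shift, and it does not say how the remainder behaves as $\sigma\rightarrow\lambda_*$. The identity \eqref{eq:id}, in contrast, contains no inverse, and its residual $r$ does not depend on $\sigma$. To use this, we describe a step of \eqref{eq:it} as the choice of a vector $u$ with
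\begin{equation}\label{eq:step}
 (J(v)-\sigma I)u\in\operatorname{span}(v),\qquad \|u\|=1.
\end{equation}
When $J(v)-\sigma I$ is non-singular, this means $u=\pm\varphi(v)$.

\begin{proposition}[Error bound uniform in the shift]\label{prop:uniform}
Let $(\lambda_*,v_*)$ be an eigenpair with $\|v_*\|=1$, and suppose that $\lambda_*$ is a simple eigenvalue of $J(v_*)$. There are $\eta,K>0$ with the following property. If $\|v\|=1$, $\|v-v_*\|\le\eta$ and $|\lambda_*-\sigma|\le\eta$, then \eqref{eq:step} has a solution $u$, unique up to sign. When the sign is chosen so that $v_*^Tu\ge0$,
\[
 \|u-v_*\|\le K\big(|\lambda_*-\sigma|+\|v-v_*\|\big)\|v-v_*\|.
\]
\end{proposition}
\begin{proof}
The solutions of \eqref{eq:step} are the unit vectors in the kernel of the singular matrix $T:=(I-vv^T)M(v)$. For $(v,\sigma)=(v_*,\lambda_*)$, \eqref{eq:block} shows that $T$ acts on $v_*^\perp$ as the non-singular matrix $C-\lambda_*I$. By continuity, there are $c>0$ and $0<\eta\le1/2$ such that
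\[
 \|Tx\|\ge c\|x\|\quad\textrm{for all }x\perp v_*
\]
whenever $v$ and $\sigma$ are as in the statement. In particular, the kernel of $T$ is a line.

Write $u=av_*+x$ with $0\le a\le1$ and $x\perp v_*$. Multiplying \eqref{eq:id} by $I-vv^T$ gives $Tv_*=-(I-vv^T)(\delta e+r)$. Since $Tu=0$,
\[
 c\|x\|\le\|Tx\|=a\|Tv_*\|\le|\delta|\,\|e\|+\tfrac L2\|e\|^2.
\]
Finally, $\|u-v_*\|^2=2(1-a)\le2(1-a^2)=2\|x\|^2$.
\end{proof}

Both $\sigma_k=\lambda_*$ and the Rayleigh quotient $\sigma_k=v_k^Tf(v_k)$ satisfy $|\lambda_*-\sigma_k|=O(\|v_k-v_*\|)$. Neither these shifts nor \eqref{eq:step} depend on the sign of $v_k$. Under the assumptions of Proposition~\ref{prop:uniform}, both choices thus give local convergence up to sign, of order at least two. This is the rate one expects from the relation with Newton's method. It is observed numerically for the first choice in \cite[Section~3.3]{JKM}, and it is discussed for the second by Bai and Lu \cite{BL}.

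\subsection{Similarities and differences with the earlier proof}\label{sect:compare}
With $\psi(v):=M(v)^{-1}v$, the argument in \cite{JKM} proceeds from Euler's identity in five steps.
\begin{itemize}
\item[(i)] Compute $\varphi(v_*)$ and $\|\psi(v_*)\|$ in a separate proposition on fixed points.
\item[(ii)] Differentiate the normalization to express $\varphi'$ through $\psi'$.
\item[(iii)] Differentiate $M(v)\psi(v)=v$ to express $\psi'$ through the derivative of $J$.
\item[(iv)] Show with difference quotients that the term with this derivative vanishes.
\item[(v)] Apply Taylor's theorem to $\varphi$, which is twice continuously differentiable when $A$ has three continuous derivatives.
\end{itemize}
The computation in \cite{AHP} consists of (i)--(iv). One can shorten (iv) by differentiating \eqref{eq:euler}, but the other steps then remain, and so does the derivative of $J$.

The bound on $r$ in Lemma~\ref{lem:id} expresses the same cancellation as (iv). Here it is used before any limit is taken, and it is inserted directly into the linear system. The value of $\varphi$, its derivative and the quadratic remainder then come from a single expansion. Steps (i), (iii) and (v) are not needed, and (ii) reduces to expanding a scalar square root.

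\subsection{Illustration of the weaker assumption}
A small example confirms that the derivative of $J$ is not used implicitly. For $v=(x,y)^T$, let
\[
 A(v)=\frac1{\|v\|}\begin{pmatrix}|x|&0\\0&|y|\end{pmatrix},\qquad
 f(v)=\frac1{\|v\|}\begin{pmatrix}x|x|\\y|y|\end{pmatrix}.
\]
Then \eqref{eq:inv} holds, and $J$ is locally Lipschitz continuous because $t\mapsto t|t|$ has the derivative $2|t|$. For the eigenpair $\lambda_*=1$, $v_*=(1,0)^T$, the matrix $J(v_*)$ is diagonal with entries $1$ and $0$. At $v=(1,y)^T$, the $(2,2)$ entry of $J(v)$ is $2|y|+O(|y|^3)$. Thus $J$ is not differentiable at $v_*$, and step (iii) is not available as stated. Theorem~\ref{thm:main} nevertheless applies to every $\sigma\notin\{0,1\}$. For $\sigma>1/2$ with $\sigma\neq1$, Corollary~\ref{cor:factor} gives the convergence factor $|1-\sigma|/\sigma$.

\section{Concluding remarks}
Scaling invariance turns the residual $\lambda_*v_*-J(v)v_*$ into a Taylor remainder. This single fact explains why the $J$-method behaves, to first order, like ordinary inverse iteration for the constant matrix $J(v_*)$. It gives the theorem of Jarlebring, Kvaal and Michiels without symmetry of $A$, and under the smoothness assumption that is customary for Newton's method.

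\begin{thebibliography}{9}
\bibitem{AHP} {\sc R.~Altmann, P.~Henning, and D.~Peterseim}, {\em The $J$-method for the Gross--Pitaevskii eigenvalue problem}, Numer. Math., 148 (2021), pp.~575--610. Numbering as in arXiv:1908.00333.

\bibitem{BL} {\sc Z.~Bai and D.~Lu}, {\em Variational characterization of monotone nonlinear eigenvector problems and geometry of self-consistent-field iteration}, arXiv:2211.05179, 2022.

\bibitem{HH} {\sc P.~Henning and L.~Huynh}, {\em Inverse iterations for phase-invariant nonlinear eigenvalue problems}, arXiv:2601.08990, 2026.

\bibitem{HJ} {\sc P.~Henning and E.~Jarlebring}, {\em The Gross--Pitaevskii equation and eigenvector nonlinearities: Numerical methods and algorithms}, SIAM Rev., 67 (2025).

\bibitem{JKM} {\sc E.~Jarlebring, S.~Kvaal, and W.~Michiels}, {\em An inverse iteration method for eigenvalue problems with eigenvector nonlinearities}, SIAM J. Sci. Comput., 36 (2014), pp.~A1978--A2001. Numbering as in arXiv:1212.0417.

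\bibitem{JU} {\sc E.~Jarlebring and P.~Upadhyaya}, {\em Implicit algorithms for eigenvector nonlinearities}, arXiv:2002.12805, 2020.

\bibitem{OR} {\sc J.~M. Ortega and W.~C. Rheinboldt}, {\em Iterative Solution of Nonlinear Equations in Several Variables}, SIAM, Philadelphia, 2000.

\bibitem{PW} {\sc G.~Peters and J.~H. Wilkinson}, {\em Inverse iteration, ill-conditioned equations and Newton's method}, SIAM Rev., 21 (1979), pp.~339--360.
\end{thebibliography}
\end{document}
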